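# An exact test and a convergent algorithm for two-class traffic equilibrium on series-parallel networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wynter (2001) suggested checking nested monotonicity on a very small subnetwork when the arc costs of a multimodal network agree up to additive and multiplicative constants. We determine what such a check proves. Fix any family of continuous two-class arc costs, with each class's cost strictly increasing in its own flow, and let the constants and demands vary freely. Strict nested monotonicity on two parallel arcs is then necessary and sufficient for uniqueness of equilibrium on every directed series-parallel network, with arbitrary origin-destination matrices. On these larger networks the operator need be neither monotone nor nested monotone.

For Lipschitz costs that pass the test, we compute a flow of normalized gap $\varepsilon$ on such a network with $m$ arcs in $(m\log(2/\varepsilon))^{O(\log m)}$ operations. The test is insufficient for three classes, and on the complete graph with four nodes. For smooth nondecreasing costs, uniqueness on any larger class of acyclic two-terminal networks closed under substitution forces weighted monotonicity.

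**Key-words:** asymmetric traffic assignment, nested monotonicity, uniqueness, series-parallel networks

## 1 Introduction

When cars and buses share a road, the delay that each imposes on the other is in general asymmetric. The resulting equilibrium problem is a variational inequality whose operator is often not monotone. It may have several solutions, as Netter (1972) observed on two parallel arcs, and the usual assignment algorithms lose their guarantees. A modeller would therefore like to know, from the cost functions alone, whether the equilibrium is unique and can be computed.

The classical sufficient condition is strict monotonicity after each class's cost is multiplied by a positive weight (Rosen 1965). Wynter (2001) and Marcotte and Wynter (2004) used instead the nested monotonicity of Cohen and Chaplais (1988), which is difficult to verify on a large network. Wynter checked it on two parallel arcs. Her Remark 4.1 proposes such small checks as an approximate test when the arcs have the same costs up to constants.

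Other work fixes the form of the costs and asks which graphs give uniqueness. Milchtaich (2005) and Meunier and Pradeau (2014) treat class-specific functions of the total flow. The result closest to ours is that of Bhaskar, Fleischer, Hoy and Huang (2015), who prove uniqueness for two atomic players on generalized series-parallel graphs. These results do not cover general interactions between vehicle types.

On the computational side, two-class equilibrium with affine functions of the total flow is PPAD-complete on general networks (Klimm and Warode 2020). It is polynomial when the number of nodes is fixed (Meunier and Pradeau 2019).

In this paper we characterize all two-class cost families that guarantee uniqueness on series-parallel networks. Throughout, the cost of an arc depends only on the two flows on that arc. Section 2 defines the two-arc test and shows that nested monotonicity does not pass from two arcs to three. Section 3 introduces a property that does pass to larger networks. Section 4 proves that the test is exact, assuming only continuity and strict increase in each class's own flow. Section 5 gives a quasi-polynomial algorithm for Lipschitz costs. Section 6 shows that the restrictions to two classes and to these graphs are needed, and gives explicit criteria for smooth nondecreasing costs.

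## 2 Difficulties with current conditions for uniqueness

Consider a directed graph without loops or isolated nodes. Each of two classes has fixed origin-destination (OD) demands, and $D$ denotes the total demand. Let $X$ be the polytope of feasible arc flows. Arc $a$ carries $x_a\in\mathbb R^2_+$ and has cost $t_a(x_a)\in\mathbb R^2_+$. A flow $x\in X$ is an equilibrium when its gap

$$g(x)=\max_{v\in X}\langle t(x),x-v\rangle \tag{1}$$

is zero. An equilibrium exists whenever the costs are continuous. Uniqueness will always refer to the arc flows of both classes.

**Definition 2.1.** A *type* is a continuous map $t:\mathbb R^2_+\to\mathbb R^2_+$ such that $t_i$ is strictly increasing in $x_i$, for $i=1,2$. Let $\mathcal F$ be any nonempty set of types. A network is *built from* $\mathcal F$ if each arc cost has the form $\gamma_a t+\beta_a$, where $t\in\mathcal F$, $\gamma_a>0$ and $\beta_a\in\mathbb R^2_+$ may all depend on the arc.

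We consider two kinds of network.

- **(N1)** The graph is directed two-terminal series-parallel, that is, obtained from single arcs by series and parallel composition. The OD matrices are arbitrary, provided each demand has a path.
- **(N2)** The underlying undirected graph has no $K_4$ minor, and the arc directions are arbitrary. Each class has a single origin or a single destination.

In (N2) we describe $X$ by flow conservation for each class and the bounds $0\le x\le D$. This adds only circulations to the path formulation. The equilibria are the same, since used arcs have positive cost.

On two parallel arcs with demand $d\in\mathbb R^2_+$, let $z$ be the flow on the first arc. The equilibria solve the variational inequality for

$$F(z)=\gamma t(z)-\gamma' t'(d-z)+\beta,\qquad z\in[0,d_1]\times[0,d_2]. \tag{2}$$

For fixed $z_2$, class 1 has a unique equilibrium response $r(z_2)$, which is continuous in $z_2$. The nested operator is $\varphi(z_2)=F_2(r(z_2),z_2)$.

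**Definition 2.2 [Two-arc test].** The family $\mathcal F$ *passes the two-arc test* if $\varphi$ is strictly increasing for all $t,t'\in\mathcal F$, $\gamma,\gamma'>0$, $\beta\in\mathbb R^2$ and $d\in\mathbb R^2_+$.

**Example 2.3.** Take the linear types with matrices

$$J=\begin{pmatrix}30&27\\9&10\end{pmatrix},\qquad J'=\begin{pmatrix}10&9\\27&30\end{pmatrix}. \tag{3}$$

They pass the test, by Corollary 4.5 below. Consider three parallel arcs with matrices $J$, $J'$ and $J/20$. Choose the additive constants so that class 1 uses the first two arcs and strictly avoids the third.

Change the class 2 flows in the direction $(5,-2,-3)$. The class 1 flow on the first arc changes at rate $-153/40$. The inner product of this direction with the resulting change in class 2 costs is

$$370-99\cdot\tfrac{153}{40}+\tfrac{90}{20}=-4.175 .$$

The nested operator is therefore not monotone. Place this network in series with a copy in which the classes are exchanged. Nested monotonicity then fails in both orders, and hence so does monotonicity under any positive class weights. The equilibrium is nevertheless unique, by Theorem 4.1.

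## 3 A conformal form of monotonicity

We first put both kinds of network in a common form. A two-terminal series-parallel graph, with arc directions ignored, has a binary decomposition tree. We call its nodes *components*. Each component has an entry and an exit.

In front of each component, insert in series an arc of zero cost, its *gate*, and count this arc as part of the component. The other arcs are *real*. The gates form a forest, so every cycle contains a real arc.

Write $u_H$ for the value of a flow $u$ on the gate of $H$. Circulations are exactly the flows with $u_H=0$ at the root and

$$u_H=\pm u_a,\qquad u_H=u_{H'}=u_{H''},\qquad u_H=u_{H'}+u_{H''} \tag{4}$$

at leaves, series components and parallel components respectively. Here $H'$ and $H''$ are the children of $H$.

A *standard problem* is an equilibrium problem on such a gated graph. Its feasible set $Y$ is nonempty and is defined, for each class, by conservation with prescribed supplies and by finite lower and upper bounds on every arc. Lower bounds on real arcs are nonnegative.

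**Lemma 3.1.** *For a network of kind (N1) or (N2) with $m$ arcs, one can construct in polynomial time a standard problem with $O(m)$ arcs whose feasible set projects onto $X$. Any added real arcs carry no flow. The bounds lie in $[0,D]$ on real arcs and in $[-(m+1)D,(m+1)D]$ on gates.*

*Proof.* In case (N1), the paths of an OD pair are exactly the concatenations of entry-exit paths through a fixed sequence of components. This follows by induction on the tree. In a parallel composition, a pair other than the two terminals has all its paths in one child. In a series composition, its paths either lie in one child or all split at the middle node.

We may thus replace the OD demands by demands $d_H$, each to be routed between the terminals of $H$ inside $H$. Inject $d_H$ just after the gate of $H$, withdraw it at the exit, and give all arcs the bounds $[0,D]$. Conservation says that the gate flow of $H$, increased by $d_H$, is passed to both children in a series component and divided between them in a parallel component. Every routing gives such a flow. Conversely, such a flow gives a routing, by dividing all demands proportionally at each parallel component.

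In case (N2), the underlying simple graph can be completed to a 2-tree on the same nodes (Wald and Colbourn 1983). A 2-tree, with or without repeated edges, is two-terminal series-parallel. Give the added arcs the bounds $[0,0]$ and the cost of any existing arc. Insert the gates, placing each node's supply at one of its copies. Since the gates form a forest, their flows are determined by the real flows, and they have absolute value at most $(m+1)D$. ∎

A *cycle vector* $\chi$ is the signed incidence vector of an undirected cycle, placed in the coordinates of one class. It *conforms* to $u$ if $\chi_eu_e>0$ at every coordinate $e$ where $\chi_e\ne0$.

We use two standard facts about $x,y\in Y$, on a graph with $n$ arcs.

- The difference $x-y$ is a positive combination of conforming cycle vectors, at most $n$ for each class.
- If $\chi$ conforms to $x-y$, and $0<\alpha\le|x_e-y_e|$ on the support of $\chi$, then $x-\alpha\chi$ and $y+\alpha\chi$ belong to $Y$.

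**Definition 3.2 [Conformal monotonicity].** The operator $t$ is *conformally monotone* on $Y$ if, for all distinct $x,y\in Y$, some cycle vector $\chi$ conforming to $x-y$ satisfies $\langle t(x)-t(y),\chi\rangle>0$.

Strict monotonicity requires a weighted sum over conforming cycles to be positive, whereas this definition asks for only one positive cycle. It is a network analogue of the P-functions of Moré and Rheinboldt (1973). The agreeing cycles of Bhaskar et al. (2015) play a similar role.

**Lemma 3.3.** *A standard problem with a continuous, conformally monotone operator has exactly one solution.*

*Proof.* Existence follows from compactness and convexity of $Y$. If $x$ and $y$ are solutions and $\chi$ conforms to $x-y$, the second fact above gives $\langle t(x),\chi\rangle\le0\le\langle t(y),\chi\rangle$. Hence $x=y$. ∎

## 4 Conformal monotonicity of two-class cost operators

**Theorem 4.1.** *For any family $\mathcal F$ of types, the following are equivalent.*

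1. *Every network of two parallel arcs built from $\mathcal F$ has a unique equilibrium, for all demands.*
2. *$\mathcal F$ passes the two-arc test.*
3. *Let $t,t'\in\mathcal F$, $\gamma,\gamma'>0$, $u\neq0$ and $y,\,y+u,\,y',\,y'+u\in\mathbb R^2_+$. Then*
$$w=\gamma\,[t(y+u)-t(y)]+\gamma'\,[t'(y'+u)-t'(y')]$$
*satisfies $u_iw_i>0$ for some $i$.*
4. *Every network of kind (N1) or (N2) built from $\mathcal F$ has a unique equilibrium.*

Clearly 4 implies 1. We prove the next two implications now, and the last after two lemmas.

*Proof that 1 implies 2.* Suppose $s<s'$ and $\varphi(s)\ge\varphi(s')$. Adjust $\beta_2$ so that $\varphi(s)\ge0\ge\varphi(s')$. The variational inequality for $\varphi$ on $[0,d_2]$ then has a solution in $[0,s]$ and another in $[s',d_2]$. These give two equilibria. ∎

*Proof that 2 implies 3.* In (2), take $d=y+y'+u$ and choose $\beta$ so that $F(y)=0$. Then $F(y+u)=w$. If a coordinate of $u$ vanishes, the claim holds because $F_i$ is strictly increasing in $z_i$.

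Otherwise we may assume $u_1,u_2>0$. Indeed, the reflection $(z_i,F_i)\mapsto(d_i-z_i,-F_i)$ preserves the monotonicity of $F_i$ in $z_i$ and that of $\varphi$.

Suppose $w_1\le0$. Then $r(y_2)=y_1$ and $r(y_2+u_2)\ge y_1+u_1$. Hence $r(s)=y_1+u_1$ for some $s\in(y_2,y_2+u_2]$, and

$$w_2=F_2(y+u)\ge\varphi(s)>\varphi(y_2)=0. \qquad ∎$$

Assume statement 3 from now until Theorem 4.1 is proved. For $u\in\mathbb R^2$, put

$$Q(u)=\{\sigma\in\mathbb R^2:\ u_1\sigma_1\ge0,\ u_2\sigma_2\ge0\}.$$

For $u\ne0$, a *chord* of direction $u$ and length $\lambda>0$ is a vector $\gamma[t(y+\lambda u)-t(y)]$, where $t\in\mathcal F$, $\gamma>0$ and both arguments are nonnegative. Let $C(u)$ be the set of sums

$$w^1+\dots+w^k+\sigma, \tag{5}$$

where the $w^j$ are chords of direction $u$, $\sigma\in Q(u)$, and either $k\ge1$ or $\langle u,\sigma\rangle>0$.

The set $C(u)$ is closed under addition, positive scaling, and addition of elements of $Q(u)$. It depends only on the ray of $u$, and $C(-u)=-C(u)$.

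**Lemma 4.2.** *For every $u\ne0$, we have $0\notin C(u)$.*

*Proof.* Suppose (5) is zero, so that $k\ge1$.

First assume that the chords have a common length. Statement 3 says that no positive combination of one or two of them lies in $-Q(u)$. By Carathéodory's theorem in the plane, the cone they generate contains no nonzero vector of $-Q(u)$. Thus $\sigma=0$, and the cone is not the whole plane.

The chords are now positively dependent. A minimal positively dependent subset has at most three elements. If it had three, they would generate the plane. If it had one or two, statement 3 would fail. This settles the case of a common length.

Chords of rational lengths can be cut into chords of a common length. Their nonempty sums therefore form a convex cone disjoint from $-Q(u)$. By separation, some nonzero linear form $\psi$ is nonnegative on $Q(u)$ and on these chords. By continuity, it is nonnegative on all chords of direction $u$.

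Applying $\psi$ to (5) gives $\psi(w^j)=0$ for every $j$. Along the segment defining $w^j$, the function $\psi\circ t$ is nondecreasing, so it is constant. Hence $t$ maps this segment into a line. It does so injectively, by statement 3, and therefore monotonically. Every subsegment thus gives a positive multiple of $w^j$. All the $w^j$ can then be written as chords of a common length, a contradiction. ∎

Two consequences will be used. The sets $C(u)$ and $C(-u)$ are disjoint. Also, each $w\in C(u)$ has $u_iw_i>0$ for some $i$, since otherwise $-w\in Q(u)$.

Series composition adds cost changes at a common flow change, and so preserves $C(u)$. Parallel composition adds flow changes at a common cost change, and is handled by the next lemma.

**Lemma 4.3.** *If $w\in C(u)\cap C(u')$, then $u+u'\ne0$ and $w\in C(u+u')$.*

*Proof.* Fix $w$ and let $U=\{u\ne0:w\in C(u)\}$. This is a cone with no two opposite vectors. It contains the convex set

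$$U_0=\{u:\ w\in Q(u),\ \langle u,w\rangle>0\}.$$

We show that every point of $U$ can be joined to $U_0$ within $U$. The directions of $U$ then form an arc of the circle with no antipodal pair. So $U$ is closed under addition, which is the claim.

Let $u\in U\setminus U_0$. Both coordinates of $u$ are nonzero, by the second consequence above. Write $w$ as in (5), where necessarily $k\ge1$ and $w^j=\gamma_j[t^j(y^j+\lambda_ju)-t^j(y^j)]$. On the rectangle $K$ with opposite corners $0$ and $u$, define

$$T(z)=\sum_j\gamma_j\,[t^j(y^j+\lambda_jz)-t^j(y^j)]+\Big(\frac{\sigma_1z_1}{u_1},\frac{\sigma_2z_2}{u_2}\Big).$$

All arguments remain in $\mathbb R^2_+$. We have $T(0)=0$, $T(u)=w$, and $T(z')-T(z)\in C(z'-z)$ whenever $z\ne z'$.

For each $p\in\mathbb R^2$, the variational inequality $p\in T(z)+N_K(z)$ has a solution, where $N_K$ is the normal cone. A normal at $z'$ minus a normal at $z$ lies in $Q(z'-z)$. Hence distinct solutions $z,z'$ for $p,p'$ satisfy

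$$p'-p\in C(z'-z). \tag{6}$$

By Lemma 4.2, the solution $\zeta(p)$ is unique. It is continuous in $p$, because its graph is closed and $K$ is compact. Its fibres $T(z)+N_K(z)$ are convex.

Consider the path

$$v(s)=\zeta((1+s)w)-\zeta(-sw),\qquad s\ge0 ,$$

which starts at $u$. If $v(s)$ were zero, $\zeta$ would be constant on a segment containing $0$ and $w$. This is false, so (6) gives $v(s)\in U$ for all $s$.

For large $s$, each coordinate with $w_i\neq0$ is pushed to opposite sides of $K$ in the two terms of $v(s)$. Thus $v_i(s)w_i=|u_iw_i|$ for both $i$, and $v(s)\in U_0$. ∎

**Theorem 4.4.** *Under statement 3, the operator of every standard problem whose real arcs are built from $\mathcal F$ is conformally monotone.*

*Proof.* Let $x,y\in Y$ and $u=x-y$. Suppose that $\langle t(x)-t(y),\chi\rangle\le0$ for every cycle vector conforming to $u$. We show that $u=0$.

For each class, orient the support of its flow difference along that difference. Give each arc the correspondingly signed cost difference as its length. No directed cycle has positive length, so there are node potentials whose differences dominate these lengths. Let $\tau_a\in\mathbb R^2$ collect the two potential differences across $a$. Then

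$$\tau_a-[t_a(x_a)-t_a(y_a)]\in Q(u_a).$$

In particular, $\tau_a\in Q(u_a)$ on gates, and $\tau_a\in C(u_a)$ on real arcs with $u_a\ne0$.

Let $\tau_H$ be the potential difference from the entry to the exit of $H$. We claim that either $u$ vanishes throughout $H$, or $u_H\ne0$ and $\tau_H\in C(u_H)$. We argue by induction. The gate of $H$ only adds an element of $Q(u_H)$, so it can be ignored.

- For a leaf, the claim holds in either orientation because $C(-u_a)=-C(u_a)$.
- In a series component, both children have gate flow $u_H$. If it is zero, $u$ vanishes on both. Otherwise their potential differences lie in $C(u_H)$, and so does their sum.
- In a parallel component, the children have the same potential difference. The claim is immediate if $u$ vanishes on one of them. Otherwise it follows from Lemma 4.3.

At the root $u_H=0$, so $u=0$. ∎

With Lemmas 3.1 and 3.3, this shows that 3 implies 4, and completes the proof of Theorem 4.1.

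**Corollary 4.5.** *A family of $C^1$ types passes the test if all its Jacobians lie in one convex set of matrices with positive principal minors. In particular, it passes if all Jacobians are strictly diagonally dominant by rows, or if all are so by columns.*

*Proof.* The Jacobian of (2) has positive principal minors. A differentiable map with this property on a rectangle satisfies $\max_i(z_i-z_i')(F_i(z)-F_i(z'))>0$ for $z\ne z'$ (Gale and Nikaido 1965; Moré and Rheinboldt 1973). This is statement 3. ∎

The classical condition recalled by Wynter (2001, equation (2)) requires dominance by rows and by columns together. On the present networks, either half gives uniqueness.

## 5 An algorithm for the two-class equilibrium problem

Example 2.3 shows that eliminating one class may leave a nonmonotone problem. We therefore nest the computation along the decomposition tree. Bisection over balanced separators has been used in a similar way for stochastic games by Chatterjee, Meggendorfer, Saona and Svoboda (2023).

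**Assumption 5.1.**

1. The network is of kind (N1) or (N2), with $m\ge2$ arcs and $D>0$.
2. On $[0,D]^2$, each $t_a$ is bounded by $M$ and has Lipschitz constant at most $M/D$, in the maximum norm.
3. For every $\mu>0$, the maps $t_a+\mu\,\mathrm{id}$ form a family of types that passes the test.

By statement 3 of Theorem 4.1, the last condition holds for every network built from a passing family. It also holds for all costs $t_{ai}=f_{ai}(x_{a1}+x_{a2})$ with $f_{ai}$ continuous, nonnegative and nondecreasing: in statement 3, take an index $i$ that maximizes $|u_i|$. This includes the costs that are PPAD-hard on general networks.

Fix $\varepsilon\in(0,1)$, choose units so that $D=M=1$, and pass to the standard problem of Lemma 3.1, with $n$ arcs. Put $\mu=\varepsilon/(8n)$. Let $c_a=t_a+2\mu\,\mathrm{id}$ on real arcs and $c_a=0$ on gates. The gap for $t$ exceeds the gap for $c$ by at most $4n\mu=\varepsilon/2$.

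A *subproblem* $P$ is a standard problem with operator $c$, obtained by tightening bounds. It has a unique solution, by Theorem 4.4. Denote its gap by $g_P$.

All norms below are maximum norms. Each $c_a$ is bounded by 2 and is 2-Lipschitz. Hence $x\mapsto\langle c(x),x-v\rangle$, for feasible $v$, is Lipschitz with constant $\Gamma=8n$, and so is $g_P$.

**Lemma 5.2 [Error bound].** *Let $R=3n^2/\mu$ and $E=nR^{2n}$. If $y$ solves a subproblem $P$ and $x$ is feasible for $P$, then $\|x-y\|\le E\sqrt{g_P(x)}$.*

*Proof.* We may assume that $s_0=\sqrt{g_P(x)}>0$. Write $x-y=\sum_j\alpha_j\chi^j$ with conforming cycle vectors, at most $n$ for each class. It suffices to show that every $\alpha_j\le R^{2n}s_0$.

Suppose not. Then one of the $2n$ intervals $(R^ls_0,R^{l+1}s_0]$, $0\le l<2n$, contains no coefficient. Call it $(s,Rs]$, and set

$$\hat x=y+\sum_{\alpha_j>Rs}\alpha_j\chi^j .$$

This flow is feasible and differs from $y$, and $\|x-\hat x\|\le ns$. Every nonzero coordinate of $\hat x-y$ exceeds $Rs$ in absolute value.

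Apply Theorem 4.4 to $\hat x$ and $y$, with the costs $t_a+\mu\,\mathrm{id}$. The resulting cycle vector $\chi$ contains a real arc, so $\langle c(\hat x)-c(y),\chi\rangle>\mu Rs$. The Lipschitz bound gives

$$\langle c(x)-c(y),\chi\rangle>(\mu R-2n^2)s\ge s .$$

Both $y+Rs\chi$ and $x-Rs\chi$ are feasible. The first gives $\langle c(y),\chi\rangle\ge0$. The second then gives $g_P(x)>Rs^2\ge s_0^2$, a contradiction. ∎

For a gate coordinate $e$, let $P_\theta$ be $P$ with $x_e$ fixed at $\theta$, and let $x^\theta$ be its solution. The following routine approximates the solution of $P$ within a given $\delta\le1$.

**Bisection routine**

1. Put $\eta=(\delta/E)^2$ and $\delta'=\eta/(2\Gamma)$. Let $I$ be the range of $x_e$ over the feasible set of $P$.
2. Let $\theta$ be the midpoint of $I$. Obtain a feasible point $x$ of $P_\theta$ within $\delta'$ of $x^\theta$.
3. Minimize $\langle c(x),v\rangle$ over the feasible set of $P$. If the minimizer satisfies $\langle c(x),x-v\rangle\le\eta$, return $x$.
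4. Otherwise keep the upper half of $I$ if $v_e>\theta$, and the lower half if not. Return to step 2.

The optimizations in steps 1 and 3 are single-class linear minimum-cost flow problems. They can be solved in strongly polynomial time (Tardos 1985).

**Lemma 5.3.** *The routine stops after $O(\log(E/\delta))$ iterations, at a feasible point within $\delta$ of the solution $y$ of $P$.*

*Proof.* The accuracy follows from Lemma 5.2.

We next show that $y_e$ stays in $I$. If step 4 is reached, then

$$\langle c(x^\theta),x^\theta-v\rangle>\eta-\Gamma\delta'>0. \tag{7}$$

Suppose $y_e\ge\theta$, and add the bound $x_e\le\theta$ to $P$. This bound is active at the new solution, which would otherwise be a second solution of $P$. The new solution is therefore $x^\theta$, and (7) forces $v_e>\theta$. Symmetrically, $y_e\le\theta$ forces $v_e<\theta$. So step 4 keeps the correct half.

Let $\rho=|\theta-y_e|$. In a conforming decomposition of $x^\theta-y$, keep only the cycles through $e$ and add them to $y$. This gives a point $y'$ feasible for $P_\theta$, with $\|y'-y\|\le\rho$. Since $g_{P_\theta}(y')\le g_P(y')\le\Gamma\rho$, Lemma 5.2 yields

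$$\|x^\theta-y\|\le\rho+E\sqrt{\Gamma\rho}.$$

The initial interval has length $O(n)$, so the right side is at most $\delta'$ after $O(\log(E/\delta))$ halvings. At that point $g_P(x)\le2\Gamma\delta'=\eta$, and the routine stops. ∎

**Tree bisection method**

Regard the gate of a component as the edge joining it to its parent in the decomposition tree. By (4), fixing both class flows on a gate splits the feasible set into a product. The two factors share no real arc, so they can be solved independently.

Starting from the whole tree, proceed as follows.

1. If the current subtree has one node, its flows are determined. Return them.
2. Otherwise choose a gate that leaves at most $5/6$ of the subtree's nodes on each side. Such a gate exists because the tree has maximum degree three.
3. Run the bisection routine on the class 1 flow of this gate. Answer its requests by running the routine on the class 2 flow.
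4. When both flows are fixed, solve the two sides recursively, to the requested accuracy.

Each side is again a subproblem, obtained by freezing the other side at any feasible value.

**Theorem 5.4.** *Under Assumption 5.1, for any $\varepsilon\in(0,1)$, the method finds $x\in X$ with $g(x)\le\varepsilon MD$ using*

$$\big(m\log(2/\varepsilon)\big)^{O(\log m)}$$

*real arithmetic operations, comparisons and cost evaluations. If the network is built from a passing family, the outputs converge to its unique equilibrium as $\varepsilon\to0$.*

*Proof.* Run the method with $\delta=\varepsilon/(2\Gamma)$. By Lemma 5.3 and induction, the output is within $\delta$ of the solution for $c$. Its gap is thus at most $\varepsilon/2$ for $c$, and at most $\varepsilon$ for $t$.

The routines are nested to depth $O(\log n)$. From one level to the next,

$$\log(1/\delta')=2\log(1/\delta)+O(\log E),\qquad \log E=O(n\log(n/\varepsilon)).$$

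Every routine therefore makes at most $B=n^{O(1)}\log(2/\varepsilon)$ iterations. The total work is $n^{O(1)}(2B^2)^{O(\log n)}$, which is the stated bound.

Finally, $X$ is compact and $g$ is continuous, so every cluster point of the outputs is an equilibrium. ∎

## 6 Limits of the two-arc test

In this section, a *smooth* type is one that extends to a $C^1$ map of the plane. Let $J$ and $J'$ range over all Jacobians of all members of $\mathcal F$. Consider the following two conditions, each understood to include the requirement that all determinants be nonnegative:

$$J_{12}J'_{21}+J'_{12}J_{21}\le J_{11}J'_{22}+J'_{11}J_{22}+2\sqrt{\det J\det J'}, \tag{A}$$

$$J_{12}J'_{21}+J'_{12}J_{21}\le 2\sqrt{J_{11}J'_{22}\,J'_{11}J_{22}}+2\sqrt{\det J\det J'}. \tag{G}$$

Condition (G) is obtained from (A) by replacing an arithmetic mean with a geometric mean. We show that these are the only two criteria that occur for classes of networks closed under substitution.

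**Lemma 6.1.** *Consider an acyclic network with one OD pair and smooth costs, and a feasible flow $x$. Let $V$ be the space of pairs of circulations supported on the positive coordinates of $x$. If the bilinear form $\langle v,\nabla t(x)u\rangle$ on $V$ has negative determinant, then some choice of nonnegative additive constants gives several equilibria.*

*Proof.* Choose node potentials that increase rapidly along a topological order. Choose the constants so that each cost at $x$ equals the potential difference on used coordinates, and exceeds it on unused ones. Then $x$ is a strictly complementary equilibrium.

For $z$ near $x$, the projection of $z-t(z)$ onto $X$ is consequently its projection onto $x+V$. The map $z\mapsto z-\mathrm{Proj}_X(z-t(z))$ thus has a zero of index $-1$ at $x$. This map differs from the identity by a bounded function, so its degree is $1$. It has another zero, which is another equilibrium. ∎

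Let $\mathcal N$ be a class of acyclic networks, each with one source and one sink between which both classes travel. Suppose that $\mathcal N$ contains two arcs in series and two arcs in parallel. Suppose also that it is *closed under substitution*: replacing an arc of a member by a member gives a member. Write $\mathcal F_\mu=\{t+\mu\,\mathrm{id}:t\in\mathcal F\}$.

**Theorem 6.2.** *Let $\mathcal F$ consist of smooth types that are nondecreasing in both flows. Let (U) be the property that, for every $\mu>0$, every network of $\mathcal N$ built from $\mathcal F_\mu$ has a unique equilibrium.*

1. *If all members of $\mathcal N$ are series-parallel, then (U) is equivalent to (A).*
2. *Otherwise, (U) is equivalent to (G). It is also equivalent to the existence of weights $\lambda_1,\lambda_2\ge0$, not both zero, that make $(\lambda_1t_1,\lambda_2t_2)$ monotone for every $t\in\mathcal F$.*

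*In each case, the stated condition is also necessary for uniqueness on all networks of $\mathcal N$ built from $\mathcal F$ itself.*

*Proof.* The *bridge* has source $o$, sink $d$ and arcs $op,oq,pq,pd,qd$. Let $B_1$ be a single arc, called a *link*. Obtain $B_{k+1}$ from the bridge by replacing $op$ with $B_k$ and declaring $qd$ a link.

In $B_k$, route class 2 along the path through all $k$ links. Let class 1 avoid the arcs $pq$, so that it has $k$ routes, each through one link. For $k=2$, this routing pattern appears in an example of Meunier and Pradeau (2014).

Put $B_k$ and $B_{k'}$ in parallel. Give their links the costs $\gamma t$ and $\gamma't'$, and positive flows at which the Jacobians are $J$ and $J'$. We may assume that their diagonals are positive, since such flows are dense. Give all other arcs multipliers tending to zero.

In the limit, the form of Lemma 6.1 splits into two blocks. The first consists of redistributions of class 1 within each branch, and is positive definite. The second consists of transfers between the branches, with class 1 spread equally over the links. Its matrix is

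$$\gamma\begin{pmatrix}J_{11}/k&J_{12}\\J_{21}&kJ_{22}\end{pmatrix}+\gamma'\begin{pmatrix}J'_{11}/k'&J'_{12}\\J'_{21}&k'J'_{22}\end{pmatrix}. \tag{8}$$

Uniqueness therefore requires

$$\gamma^2\det J+\gamma'^2\det J'+\gamma\gamma'\Big(\tfrac{k'}{k}J_{11}J'_{22}+\tfrac{k}{k'}J'_{11}J_{22}-J_{12}J'_{21}-J'_{12}J_{21}\Big)\ge0. \tag{9}$$

This extends to all flows by continuity. Under (U), apply the argument to $\mathcal F_\mu$ and let $\mu\to0$ to obtain (9) again.

*Case 1.* For $k=k'=1$, inequality (9) for all $\gamma,\gamma'>0$ is exactly (A). Conversely, (A) implies that $\gamma(J+\mu I)+\gamma'(J'+\mu I)$ has positive principal minors. So $\mathcal F_\mu$ passes the test, as in Corollary 4.5, and Theorem 4.1 gives (U).

*Case 2.* An acyclic two-terminal network that is not series-parallel contains a subdivided bridge (Duffin 1965; Valdes, Tarjan and Lawler 1982). By substitution, for all $k$ and $k'$, some member of $\mathcal N$ contains the network above, up to extra arcs in series. Give these extra arcs small multipliers and leave the remaining arcs unused. Then (9) holds for all $k$ and $k'$. Optimizing over $k/k'$ and $\gamma/\gamma'$ gives (G).

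Now assume (G). For a Jacobian with positive diagonal, put

$$h_\pm=\sqrt{J_{11}J_{22}}\pm\sqrt{\det J},$$

so that $h_+h_-=J_{12}J_{21}$. The nonnegative pairs $(J_{12}J'_{21},\,J'_{12}J_{21})$ and $(h_+h'_+,\,h_-h'_-)$ have equal products. Condition (G) says that the sum of the first is at most the sum of the second. Hence $J'_{12}J_{21}\le h_+h'_+$.

It follows that one number $s\in[0,\infty]$ satisfies $J_{21}/h_+\le s\le h_+/J_{12}$ for all these Jacobians. If $0<s<\infty$, then

$$s^2J_{12}+J_{21}-2s\sqrt{J_{11}J_{22}}=(J_{12}s-h_+)(s-J_{21}/h_+)\le0 .$$

So $\mathrm{diag}(s^2,1)J$ has positive semidefinite symmetric part. By density, this holds for all Jacobians, and the weights $(s^2,1)$ work. If $s=0$, every $J_{21}$ vanishes and the weights $(0,1)$ work. If $s=\infty$, the weights $(1,0)$ work.

Finally, suppose the weights exist, and take two equilibria of a network built from $\mathcal F_\mu$. Adding their weighted variational inequalities shows that each class of positive weight has the same flow in both. Any remaining class then has the same flow by strict monotonicity in its own variables. This is (U). ∎

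**Example 6.3 [Four nodes].** For the matrices (3), the left side of (A) and (G) is $810$, while the right sides are $1114$ and $714$. Take $k=2$, $k'=1$ and $\gamma=\gamma'=1$. The network is an orientation of $K_4$, and (8) has determinant $25\cdot50-36^2=-46$. This passing family therefore admits several equilibria.

Any graph with a $K_4$ minor contains a subdivision of $K_4$. Orient the subdivision in this way, extend the orientation acyclically, and apply Lemma 6.1. Together with Theorem 4.1, this shows that the test guarantees uniqueness on all orientations of a graph, for a single OD pair, exactly when the graph has no $K_4$ minor.

**Example 6.4 [Three classes].** Let $t_i(x)=x_i+3x_{i+1}$, with indices modulo 3. All principal minors are positive, so every two-arc equilibrium is unique.

Take three parallel arcs and unit demands. Give class $i$ the additive constants $3/2$, $0$ and $3$ on arcs $i$, $i+1$ and $i+2$. If each class $i$ uses arc $i$, its costs on these arcs are $(5/2,3,3)$. If each class $i$ uses arc $i+1$, they are $(3/2,1,6)$. Both flows are equilibria.

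**Example 6.5 [The demands must vary].** The type in equations (16) and (18) of Wynter (2001) has Jacobian determinant $2.76/36-1.5/9=-0.09$ at the flow $(1,1)$. It violates (A), although the particular two-arc instance examined there was found to be nested monotone. A check at one demand and one set of constants does not replace Definition 2.2.

## 7 Conclusions

For two classes, nested monotonicity on two parallel arcs, checked over all constants and demands, is an exact test for uniqueness on networks of kinds (N1) and (N2). The property that passes to these networks is conformal monotonicity. For Lipschitz costs, it yields a convergent algorithm built on single-class linear flow problems. For smooth nondecreasing costs, the gain over weighted monotonicity is the difference between (A) and (G), and it disappears once bridges may be substituted freely.

Our operation bound is quasi-polynomial, and we have not tested the method numerically. We do not know whether a bound polynomial in $m$ and $\log(1/\varepsilon)$ is possible. Nor do we know an exact criterion for three classes on series-parallel networks.
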